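# Optimal Routing in Connecting Networks Without Rejection of Calls

Claude

*Autonomous unpublished manuscript*

*Beneš showed that in a connecting network with a certain monotone property the best route for an accepted call can be read off from a combinatorial preference relation. His theorem leaves open which calls should be accepted. We settle that question in an explicit range of traffic. To any network whose states are all the sets of disjoint permitted connections we attach a combinatorial number Γ. If the calling rate λ satisfies λΓ ≤ 1/32, no optimal policy rejects an unblocked call in equilibrium. If Beneš's hypotheses also hold, his routing rule, used without rejections, is exactly optimal.*

*For three-stage Clos networks whose outer switches do not concentrate, the traffic condition is that an idle inlet call at rate at most 1/64, whatever the size of the network. We verify Beneš's hypotheses for all Clos networks with 2 × 2 middle switches. Networks of this last kind also show that 1/32 cannot be replaced by any number above 4, and that at high traffic rejection can be necessary even with square switches, uniform traffic, and routes of equal length.*

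## I. INTRODUCTION

When a call is attempted, the control of a connecting network must decide whether to accept it and, if so, how to route it. The principal result of Beneš [1, Theorem 15] concerns the second decision. If a preference relation on states has the weak monotone property, and every choice of route has a most preferred outcome, then some optimal policy uses only the preferred routes in its recurrent states. That policy may also refuse calls, and the theorem does not say which. The finite-time theory of [2] carries the same qualification.

For the probability of blocking, the results on acceptance in [1, Section X] concern a fixed network as λ → 0. They exclude refusing a call in every state, and refusing it below the first level at which blocking occurs. Beneš conjectured that in a large class of well-behaved networks optimal policies reject nothing. He also asked whether large networks have the monotone property.

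Later work on controlled loss networks is surveyed in [4, 5]. It includes implied costs and trunk reservation [6], asymptotic optimality under diverse routing [7], linear programming bounds [8], and stochastic comparisons for overflow systems [9]. We know of no exact acceptance theorem for blocking Clos networks in a range of traffic per inlet that is independent of their size.

The obvious approach lets a network with one extra call imitate a network without it, and give up every call that it cannot copy. This works only if the total traffic able to use a link is bounded by a constant. In a Clos network with n inlets per switch, that restricts the rate per inlet to order 1/n.

We instead send a call that cannot be copied over a random free route. The imitated network does not see these choices, so it seldom collides with them. The difficulty is that the initial state is arbitrary and may have almost no free routes. We show that hangups open routes faster than the disagreement spreads.

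Counting chains of disagreements is an idea from disagreement percolation [10], and related sensitivity estimates for decision problems appear in [11]. Random choice of an alternative route is familiar from dynamic alternative routing [5].

## II. STATES, ROUTES, AND TRAFFIC

A network has finitely many *terminals*, *links*, and *calls*. Each call has a nonempty set of terminals, such as an inlet and an outlet, or a single line in a grading. It also has a nonempty family of permitted *routes*, each a nonempty set of links. Two routes *meet* if they share a link.

A *state* is any set of calls, each with a permitted route, no two of which share a terminal or a link. Thus individual routes may be forbidden, but we impose no further restriction on states. The empty state is 0, and $|x|$ is the number of calls in $x$.

A call $c$ is *idle* in $x$ if its terminals are unused. In that case $A_{cx}$ is the set of states obtained by adding $c$ to $x$, and $c$ is *blocked* if this set is empty. We write $A_x=\bigcup_c A_{cx}$, and $B_x$ for the set of states obtained from $x$ by one hangup.

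As in [1], each idle call is attempted at rate $\lambda>0$, and holding times are independent exponential variables of mean 1. A *policy* rejects or routes each attempt according to the current state, possibly at random. A policy that does not randomize is a *fixed rule*. Every policy has one recurrent class, consisting of the states accessible from 0.

An attempt is *lost* if it is blocked or rejected. The long-run fraction of attempts lost is $Pr\{bl\}$, and a policy is *optimal* if it minimizes this fraction. A policy *rejects in equilibrium* if, in some recurrent state, it rejects an unblocked call with positive probability.

The Clos network $C(n,m,r)$ has $r$ inlet switches and $r$ outlet switches, each with $n$ terminals. Each of them has one link to each of $m$ middle switches. There are $N=nr$ inlets, and every inlet-outlet pair is a call with $m$ routes of two links. An idle inlet calls at rate at most $\lambda N$.

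## III. TWO COMBINATORIAL PROPERTIES

The first property is that of Beneš. A relation $P$ on states has the *weak monotone property* if $xPy$ implies:

(*i*) $|x|=|y|$;

(*ii*) there is a bijection $\mu:B_x\to B_y$ with $zP\mu z$ for all $z\in B_x$;

(*iii*) there is a bijection $\nu$ from the idle calls of $y$ to those of $x$ such that each $z\in A_{cy}$ has some $w\in A_{(\nu c)x}$ with $wPz$.

Requiring $\nu$ to be a bijection makes explicit what is used in the proof of [1, Theorem 12]. We write $\sup_P A_{cx}$ for the set of $y\in A_{cx}$ such that $yPz$ for all other $z\in A_{cx}$.

The second property compares the competition for a call's routes with the number of those routes that are free or nearly free. Partition the calls into *types*, so that calls of one type have the same routes. Let $\alpha_\tau(x)$ be the number of idle calls of type $\tau$. Types $\tau,\tau'$ are *rivals*, written $\tau\sim\tau'$, if a route of one meets a route of the other. In particular $\tau\sim\tau$.

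For each type choose $M_\tau\ge1$ of its routes, called *reserve routes*, so that **every route in the network meets at most one of them**. A single route is always an admissible choice. Let $L$ bound the number of links in a reserve route.

Let $K_\tau(x)$ count the reserve routes of $\tau$ met by no call of $x$, and let $J_\tau(x)$ count those met by exactly one. For each type, choose as its *slack* one of the two functions

$$\sigma_\tau(x)=K_\tau(x)+J_\tau(x)/L,\qquad\text{or}\qquad \sigma_\tau(x)\equiv M_\tau^{1/L}. \tag{1}$$

We call $\Gamma$ a *contention bound* if, for some such choices, there are numbers $\bar\sigma>0$ and $w_\tau\ge0$ such that for all $\tau$ and $x$:

(*a*) $\alpha_\tau(x)\le w_\tau\min\{1,\sigma_\tau(x)/\bar\sigma\}^2$;

(*b*) $\sum_{\tau'\sim\tau}w_{\tau'}\le\Gamma\bar\sigma$;

(*c*) $\sum_{\tau'\sim\tau}\alpha_{\tau'}(x)\le\Gamma\sigma_\tau(x)$ whenever $\alpha_\tau(x)>0$;

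(*d*) each call shares a terminal with at most $\Gamma$ calls, itself included.

Every network has a contention bound. Suppose that each type has $M$ reserve routes, that its rival types contain at most $D$ calls in all, and that each call shares a terminal with at most $\Delta$ calls. The second slack, with $\bar\sigma=M^{1/L}$ and $w_\tau$ the number of calls of type $\tau$, gives

$$\Gamma=\max\{\Delta,\;D/M^{1/L}\}. \tag{2}$$

For example, a grading in which each line reaches $k$ trunks has $\Gamma=\max\{1,D/k\}$. For Clos networks the first slack can do much better than (2).

## IV. SUMMARY AND DISCUSSION

The main result is Theorem 2. If $\lambda\Gamma\le1/32$, no optimal policy rejects in equilibrium. Under the hypotheses of [1, Theorem 15], the preferred routes then define a complete optimal policy. The statement about acceptance requires no monotone property.

For Clos networks we obtain the following conclusions.

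(*i*) No optimal policy rejects in equilibrium if $m\ge n$ and $\lambda N\le1/64$, or if $m<n$ and $\lambda N\le\sqrt m/(64n)$ (Theorem 3). In these ranges the three-stage Clos networks form a class of the kind Beneš conjectured.

(*ii*) For $r=2$ and all $n,m$, Beneš's hypotheses hold. In the ranges of (*i*), packing calls without rejection is therefore optimal (Theorem 4).

(*iii*) For $r=2$ and $m=\lfloor\eta n\rfloor$, with $0<\eta<1$ fixed, the range in (*i*) has the right order as $n\to\infty$ (Theorem 5). Thus no fixed amount of concentration permits a range independent of size.

(*iv*) In $C(n,n,2)$ with $n\ge4$, every optimal policy rejects in equilibrium when $\lambda$ is large (Theorem 6). This refutes the suggestion, prompted by a remark of J. H. Weber [1, Section III], that equal route lengths make rejection unnecessary. It does so with uniform traffic and square switches.

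We have not optimized the constant 1/32. We do not determine the best routes for $r\ge3$, or the full set of calls to reject at high traffic.

## V. REFORMULATION IN TERMS OF RELATIVE COSTS

Let $b$ be the least value of $Pr\{bl\}$ among fixed rules. Charge $1-b$ for a lost attempt and $-b$ for a successful one. The average cost of a policy is its rate of attempts times $Pr\{bl\}-b$, so the least average cost among fixed rules is zero.

A finite Markov decision process with one recurrent class under every fixed rule has a solution of the average-cost optimality equation, with gain equal to the least average cost of a fixed rule [12, Section 8.4]. After uniformization, this gives a function $h$ on states such that

$$\sum_{z\in B_x}[h(z)-h(x)]+\lambda\sum_{c\text{ idle in }x}[d(c,x)-b]=0, \tag{3}$$

where

$$d(c,x)=\min\Big\{1,\ \min_{y\in A_{cx}}[h(y)-h(x)]\Big\}.$$

The entry 1 corresponds to losing the call. A decision that attains $d(c,x)$ will be called *minimizing*.

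*Lemma 1: Let $x_t$ be the state and $C_t$ the accumulated cost under any nonanticipating control. Then $C_t+h(x_t)$ is a submartingale, and it is a martingale if all decisions are minimizing. A policy is optimal if and only if all its decisions in recurrent states are minimizing.*

*Proof:* By (3), the drift of $C_t+h(x_t)$ is $\lambda$ times the sum, over idle calls, of the expected excess of the chosen decision over $d(c,x_t)$. These excesses are nonnegative. For a policy, the equilibrium mean of the drift is its average cost, which vanishes exactly when every excess in a recurrent state vanishes. ∎

The next lemma is Beneš's second isotony theorem in the form needed here. We include a short proof.

*Lemma 2: If $P$ has the weak monotone property, then $xPy$ implies $h(x)\le h(y)$.*

*Proof:* Suppose that $\delta=\max_{xPy}[h(x)-h(y)]>0$, and choose a maximizing pair with $|x|$ least. Then $|x|>0$. For $z\in B_x$, minimality gives $h(z)-h(\mu z)<\delta$, that is,

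$$h(z)-h(x)<h(\mu z)-h(y).$$

If $wPz$, then $h(w)-h(x)\le h(z)-h(y)$. Hence $d(\nu c,x)\le d(c,y)$ for every $c$ idle in $y$. The left side of (3) is therefore strictly smaller at $x$ than at $y$, although both are zero. ∎

## VI. THE COST OF ONE MORE CALL

Fix a state $x$ and give its calls independent exponential lifetimes of mean 1. Let $\xi_t$ be the state formed by those that survive at time $t$, and put $\theta_t=1-e^{-t}$. We first show that hangups turn slack into free routes.

*Lemma 3: For either slack in (1), and every $x$, $\tau$, and $t$,*

$$E\left[2^{-K_\tau(\xi_t)}\,e^{\theta_t\sigma_\tau(\xi_t)/2}\right]\le e^{1/2}.$$

*Proof:* Write $\theta=\theta_t$. A reserve route is met by at most $L$ calls of $x$. Different reserve routes of $\tau$ are met by disjoint sets of calls, so they evolve independently.

For the first slack, the expectation is a product over reserve routes. A route met by no call of $x$ contributes $e^{\theta/2}/2<1$. A route met by $\ell\ge1$ calls contributes

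$$1-\theta^\ell\left(1-\tfrac12e^{\theta/2}\right)+\ell\theta^{\ell-1}(1-\theta)\left(e^{\theta/(2L)}-1\right).$$

Since $e^{\theta/2}\le2/(2-\theta)$ and $\ell\le L$,

$$1-\tfrac12e^{\theta/2}\ge\frac{1-\theta}{2-\theta},\qquad \ell\left(e^{\theta/(2L)}-1\right)\le e^{\theta/2}-1\le\frac{\theta}{2-\theta}.$$

Each factor is thus at most 1.

For the second slack, put $u=\theta M_\tau^{1/L}$. Each reserve route is free with probability at least $\theta^L$. The expectation is therefore at most

$$(1-\theta^L/2)^{M_\tau}e^{u/2}\le e^{(u-u^L)/2}\le e^{1/2}.\qquad∎$$

*Theorem 1: If $\Gamma$ is a contention bound and $\lambda\Gamma\le1/32$, then*

$$h(y)-h(x)<1\qquad\text{for every state }x\text{ and every }y\in A_x.$$

*Proof:* Let $e_0$ be the call of $y$ that is not in $x$, and let $\tau_0$ be its type. We run two copies of the network, $X$ from $x$ and $Y$ from $y$.

*Step 1: The coupling.* The calls of $x$ have the same lifetimes in both copies, and $e_0$ has an independent lifetime. Independently, each call generates *offers* in a Poisson process of rate $\lambda$. Every offer has its own exponential lifetime, during which it is *alive* whether or not it is accepted. An offer is an attempt in a copy if its call is idle there. If accepted, it stays until its lifetime ends.

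Both copies contain $\xi_t$ at time $t$. An offer at time $t$ is *eligible* if its call is idle in $\xi_t$. Only eligible offers can be attempts.

The copy $X$ follows a fixed rule all of whose decisions are minimizing. The copy $Y$ rejects every offer that $X$ does not accept. Suppose that $X$ accepts an offer of type $\tau$ at time $t$, and that the call is idle in $Y$. Then $Y$ acts as follows.

1. If the route used by $X$ is free in $Y$, it uses that route.
2. Otherwise, if more than $\theta_t\sigma_\tau(\xi_t)/4$ reserve routes of $\tau$ are free in $Y$, it chooses one of them uniformly at random. The offer is *diverted*.
3. Otherwise it loses the call. The offer is *dropped*.

Neither control looks at a lifetime before it ends, so Lemma 1 gives

$$h(y)-h(x)\le E[C^Y_t-C^X_t]+E[h(Y_t)-h(X_t)]. \tag{4}$$

The initial calls and live offers form an infinite-server queue, which empties in finite time almost surely. From then on the copies agree. The last term of (4) thus tends to zero as $t\to\infty$.

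*Step 2: The difference of costs.* Let $U$ be the total number of dropped offers. Every call of $Y$ other than $e_0$ is also present in $X$. An offer can therefore contribute to $C^Y-C^X$ in only three ways, each time by at most 1.

First, it may be dropped.

Second, it may be an attempt in $X$ only. It then shares a terminal with $e_0$ while $e_0$ is alive. By (*d*), the expected number of these offers is at most $\lambda\Gamma$.

Third, it may be an attempt in $Y$ only. It then shares a terminal with a call present in $X$ and absent from $Y$. Such a call arose from an offer of one of the first two kinds, and its lifetime is independent of the history up to its acceptance. Each such call accounts for at most $\lambda\Gamma$ offers in expectation.

Hence

$$h(y)-h(x)\le(1+\lambda\Gamma)(EU+\lambda\Gamma). \tag{5}$$

Since $\frac{33}{32}\left(0.9+\frac1{32}\right)<1$, it suffices to prove $EU\le0.9$.

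*Step 3: Chains of displaced calls.* If an offer is diverted or dropped, its route in $X$ meets the route in $Y$ of either $e_0$ or an earlier diverted offer, still alive. Tracing backward, we find that every dropped offer ends a chain $e_0,e_1,\dots,e_k$, with $k\ge1$ and times $0=t_0<t_1<\dots<t_k$, such that:

- $e_1,\dots,e_{k-1}$ are diverted and $e_k$ is dropped;
- $e_i$ is alive at $t_{i+1}$ for $0\le i<k$;
- the route of $e_{i+1}$ in $X$ meets the route of $e_i$ in $Y$ for $0\le i<k$.

These offers are eligible, and their types satisfy $\tau_0\sim\tau_1\sim\dots\sim\tau_k$. Write $\theta_i=\theta_{t_i}$, and let $\alpha_i,\sigma_i,K_i$ be the values of $\alpha_{\tau_i},\sigma_{\tau_i},K_{\tau_i}$ at $\xi_{t_i}$. Put

$$\kappa_i=\max\{1,\theta_i\sigma_i/4\}.$$

Condition on all offers and lifetimes. This fixes the whole history of $X$ and leaves only the random choices of $Y$. Fix a sequence of offers accepted by $X$. For $1\le i<k$, the route of $e_{i+1}$ in $X$ meets at most one reserve route of $\tau_i$. Given the earlier choices, the probability that $e_i$ is diverted to that route is at most $1/\kappa_i$. The sequence is therefore a chain with conditional probability at most $\prod_{i=1}^{k-1}\kappa_i^{-1}$.

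Let $V$ count the eligible offers, other than $e_1,\dots,e_k$, that are alive at $t_k$ and have types rival to $\tau_k$. Each call meets at most one reserve route of $\tau_k$. So at least $K_k-k-V$ of these routes are free in $Y$ just before $t_k$, and $e_k$ can be dropped only if

$$1\le2^{\,k+V-K_k+\theta_k\sigma_k/4}.$$

This condition does not involve the random choices of $Y$. Consequently

$$EU\le E\sum_{k\ge1}\ \sum_{e_1,\dots,e_k}2^{\,k+V-K_k+\theta_k\sigma_k/4}\prod_{i=1}^{k-1}\kappa_i^{-1}. \tag{6}$$

The inner sum runs over all time-ordered sequences of eligible offers with $\tau_0\sim\dots\sim\tau_k$ and with $e_i$ alive at $t_{i+1}$ for $0\le i<k$. The right side no longer depends on the rule followed by $X$.

*Step 4: Averaging.* Condition on the process $\xi$ and apply the multivariate Mecke formula [13, Chapter 4]. This says that the expected sum over distinct $k$-tuples of points of a Poisson process is the integral against the $k$-fold intensity, with the remaining points distributed as the original process.

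Eligible offers of type $\tau_i$ have intensity $\lambda\alpha_i$. The survival conditions contribute $\prod_{i=0}^{k-1}e^{-(t_{i+1}-t_i)}=e^{-t_k}$. The variable $V$ becomes Poisson, with mean

$$\lambda\int_0^{t_k}e^{-(t_k-u)}\sum_{\tau\sim\tau_k}\alpha_\tau(\xi_u)\,du\le\lambda\Gamma\theta_k\sigma_k\qquad\text{if }\alpha_k>0.$$

Here we used (*c*) and the fact that $\alpha_\tau(\xi_u)$ is nondecreasing in $u$. A Poisson variable of mean $v$ has $E2^V=e^v$. Also $\frac14\log2+\frac1{32}<\frac14$. Thus (6) gives

$$EU\le\sum_{k\ge1}(2\lambda)^k\int_{0<t_1<\dots<t_k}e^{-t_k}\sum_{\tau_1,\dots,\tau_k}E\left[\alpha_k2^{-K_k}e^{\theta_k\sigma_k/4}\prod_{i=1}^{k-1}\frac{\alpha_i}{\kappa_i}\right]dt_1\cdots dt_k, \tag{7}$$

where successive types are rivals.

Set $q=\bar\sigma/4$ and

$$F(u)=\max_{0\le v\le1}v^2e^{-uv}=\begin{cases}e^{-u},&0\le u\le2,\\ 4e^{-2}u^{-2},&u\ge2.\end{cases}$$

Condition (*a*) gives two bounds whose right sides are not random:

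$$\frac{\alpha_i}{\kappa_i}\le w_{\tau_i}\min\Big\{1,\frac1{q\theta_i}\Big\},\qquad \alpha_ke^{-\theta_k\sigma_k/4}\le w_{\tau_k}F(q\theta_k).$$

After they are inserted in (7), the expectation that remains is the one in Lemma 3. Now sum over $\tau_k,\dots,\tau_1$, in that order, using (*b*) and $2\lambda\Gamma\bar\sigma\le q/4$. Summing the resulting exponential series in $k$ yields

$$EU\le\frac{e^{1/2}}4\int_0^\infty qF(q\theta_t)\exp\left(-t+\frac14\int_0^t\min\{q,1/\theta_u\}\,du\right)dt. \tag{8}$$

*Step 5: The integral.* Let $g(u)=\int_0^u\min\{1,1/v\}\,dv$ and $\Phi=Fe^{g/4}$. Since $du=d\theta_u+\theta_u\,du$, the inner integral in (8) is at most $g(q\theta_t)+t$. Substituting $\theta=\theta_t$, we get

$$EU\le\frac{e^{1/2}}4\int_0^1q\,\Phi(q\theta)(1-\theta)^{-1/4}\,d\theta.$$

We have $\Phi(0)=1$. The logarithmic derivative of $\Phi$ is at most $-3/4$ on $(0,2)$ and equals $-7/(4u)$ for $u>2$. So $\Phi$ decreases, and

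$$\int_0^\infty\Phi\le\tfrac43(1-e^{-3/2})+\tfrac83e^{-3/2}=\tfrac43(1+e^{-3/2}).$$

By Chebyshev's integral inequality, the integral over $[0,1]$ of a decreasing function times an increasing one is at most the product of their integrals. Therefore

$$EU\le\frac{e^{1/2}}4\cdot\frac43\cdot\frac43\,(1+e^{-3/2})=0.896\ldots<0.9.$$

With (5), this proves the theorem. ∎

## VII. OPTIMAL ACCEPTANCE AND ROUTING THEOREMS

*Theorem 2: Let a network as in Section II have contention bound $\Gamma$, and let $\lambda\Gamma\le1/32$.*

*(i) No optimal policy rejects in equilibrium, and some optimal fixed rule accepts every unblocked call in every state.*

*(ii) Suppose also that $P$ has the weak monotone property and that $\sup_PA_{cx}$ is nonempty whenever $c$ is idle and unblocked in $x$. Then every policy that accepts each such call, and moves to a state of $\sup_PA_{cx}$, is optimal.*

*Proof:* By Theorem 1, rejecting an unblocked call is never a minimizing decision. Lemma 1 gives (*i*). By Lemma 2, every state of $\sup_PA_{cx}$ minimizes $h$ on $A_{cx}$. A policy as in (*ii*) therefore makes only minimizing decisions. ∎

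*Theorem 3: The network $C(n,m,r)$ has contention bound $2N$ if $m\ge n$, and $2Nn/\sqrt m$ if $m<n$. Hence no optimal policy rejects in equilibrium when*

$$\lambda N\le\begin{cases}1/64,&m\ge n,\\ \sqrt m/(64n),&m<n.\end{cases} \tag{9}$$

*Proof:* Let the type of a call be the pair $ij$ of its inlet and outlet switches. Routes through different middle switches do not meet, so all $m$ routes of a type can be reserve routes, with $L=2$. The rivals of $ij$ are the $2r-1$ types with the same inlet switch or the same outlet switch. A call shares a terminal with $2N-1$ calls. For $m<n$, apply (2) with $M=m$ and $D=2Nn$.

Let $m\ge n$, and use the first slack. Suppose that inlet switch $i$ and outlet switch $j$ have $u$ and $v$ idle terminals. Then they have at least $u$ and $v$ free links. A free route of type $ij$ accounts for two of these links. A route with just one free link is met by exactly one call. Hence

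$$u+v\le2K_{ij}+J_{ij}=2\sigma_{ij}.$$

Take $\bar\sigma=n$ and $w_{ij}=n^2$. Then $\alpha_{ij}=uv\le\min\{n,\sigma_{ij}\}^2$, which is (*a*). Condition (*b*) reads $(2r-1)n^2\le2Nn$. The rival types have at most $(u+v)N\le2N\sigma_{ij}$ idle calls, which is (*c*). Finally, (*d*) holds because $2N-1\le2N$. ∎

Now let $r=2$. A middle switch is empty, or carries a *single* call, or is *full*. A full switch carries either a *parallel* pair, of types 11 and 22, or a *crossed* pair, of types 12 and 21. *Packing* means completing a pair when possible, and otherwise using an empty middle switch.

Packing is known to avoid blocking when $m\ge\lfloor3n/2\rfloor$ [3]. The cases $n=m=2$ and $n=m=3$ are the second and fourth examples of [1].

*Theorem 4: For all $n$ and $m$, the network $C(n,m,2)$ has a relation $P$ with the weak monotone property such that every packing choice lies in $\sup_PA_{cx}$. If (9) holds, packing without rejection is optimal.*

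*Proof:* Let $p(x)$ and $p'(x)$ count the parallel and crossed pairs in $x$. Define $xPy$ to mean that $x$ and $y$ have the same number of calls of each type, and that $p(x)\ge p(y)$ and $p'(x)\ge p'(y)$. Property (*i*) is immediate.

For (*ii*), match the calls of each type so that paired calls of $y$ correspond to paired calls of $x$. Removing corresponding calls can lower $p(x)-p(y)$ only if a call in a parallel pair of $x$ corresponds to a single call of $y$. In that case $p(x)>p(y)$ beforehand. The same holds for $p'$, so $P$ is preserved.

For (*iii*), let $\nu$ be any bijection of idle calls that preserves types. By symmetry, take $c$ of type 11, and let $z\in A_{cy}$.

If $x$ has a single call of type 22, packing $\nu c$ gives a state $w$ with $p(w)=p(x)+1\ge p(z)$. Otherwise $p(x)$ equals the number of calls of type 22, so $p(x)\ge p(z)$. The number of occupied middle switches in $x$ is then

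$$|x|-p(x)-p'(x)\le|z|-1-p(z)-p'(z)\le m-1.$$

Thus packing finds an empty switch, and again $p(w)\ge p(z)$. In both cases $p'(w)=p'(x)\ge p'(z)$, so $wPz$.

Taking $y=x$ and $\nu$ the identity shows that every packing choice lies in $\sup_PA_{cx}$. Theorems 2 and 3 give the last assertion. ∎

## VIII. REJECTION IN CONCENTRATING NETWORKS

The traffic condition of Theorem 2 cannot be relaxed by more than a constant factor, even among networks that satisfy Beneš's hypotheses.

*Theorem 5: Fix $0<\eta<1$, and let $m=\lfloor\eta n\rfloor$ and $\lambda=\sqrt m/(n-m)^2$. For all sufficiently large $n$, every optimal policy for $C(n,m,2)$ rejects in equilibrium.*

Here $\lambda N\to0$. With the contention bound of Theorem 3, $\lambda\Gamma\to4/(1-\eta)^2$. Taking $\eta$ small shows that no constant above 4 can replace 1/32.

*Proof:* Suppose that an optimal policy does not reject in equilibrium. From 0, a sequence of $m$ attempts of type 11 and then $m$ of type 22 produces $m$ parallel pairs. After two hangups we reach a recurrent state $x$ with $m-1$ parallel pairs and one empty middle switch. An idle call of type 11 has just one free route there, leading to a state $y$. By Lemma 1, $h(y)-h(x)\le1$. We shall contradict this.

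*Preliminary estimates.* The total rate of offers is $\beta=4n^2\lambda\le C\sqrt m$, where $C$ depends only on $\eta$. The rate of attempts is always at least $4(n-m)^2\lambda\ge1$.

From any initial state, each middle switch is cleared of its initial calls by time $t$ with probability at least $\theta_t^2$, independently of the others. Blocking requires that no middle switch be empty. The number $V$ of live offers must then be at least the number $K$ of cleared switches. Thus

$$Pr\{\text{some call is blocked at time }t\}\le E\,2^{V-K}\le\exp(\beta\theta_t-m\theta_t^2/2). \tag{10}$$

Letting $t\to\infty$ under a policy that rejects nothing gives $b\le e^{-m/2+o(m)}$.

Let $T$ be the first time the network is empty. In an interval of length $\log4m$, all current calls end and no offer arrives with probability at least $\frac12(4m)^{-\beta}$. So for every policy and initial state,

$$Pr\{T>t\}\le2e^{-t/H},\qquad\text{where }H=e^{o(m)}. \tag{11}$$

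Let $\Lambda_y$ be the expected number of attempts lost before $T$, starting from $y$ under a minimizing rule. Let $\Lambda_x$ be the same quantity from $x$ under packing without rejection. Optional stopping in Lemma 1 gives

$$h(y)-h(0)\ge\Lambda_y-2b\beta H,\qquad h(x)-h(0)\le\Lambda_x.$$

Therefore

$$h(y)-h(x)\ge\Lambda_y-\Lambda_x-o(1). \tag{12}$$

*Late losses.* Fix $R>0$. For $t\le1$ we have $t/2\le\theta_t\le t$. By (10), the times in $[R/\sqrt m,1]$ contribute to $\Lambda_x$ at most

$$\varepsilon(R)=C\int_R^\infty e^{Cu-u^2/8}\,du,$$

which tends to zero as $R\to\infty$. For $t\ge1$, bound the probability of blocking before $T$ by the geometric mean of (10) and (11). These times contribute at most $e^{-m/16+o(m)}$.

*Early losses.* Use the time scale $u=t\sqrt m$ on $0\le u\le R$, and let $n\to\infty$. The clearings of the $m-1$ full switches converge to a Poisson process $W$ with $EW(u)=u^2$. With probability tending to 1, each outer switch has $n-m+o(n)$ idle terminals throughout. Hence the attempts of types 12 and 21 converge jointly with the clearings to unit-rate Poisson processes $G$ and $G'$, with $W,G,G'$ independent. Put

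$$Z=\max_{0\le u\le R}[G(u)-W(u)].$$

With probability tending to 1, the network does not empty in this interval, and neither the extra call of $y$ nor any newly accepted call ends in it.

Starting from $y$, a call of type 12 then needs one of the cleared switches, and each can carry only one such call. The same holds for type 21. Hence $\liminf\Lambda_y\ge2EZ$.

Starting from $x$, the number of single calls of each of the types 11 and 22 is of order $\sqrt m$ at any fixed $u>0$. The number of attempts is bounded in probability. So, with probability tending to 1, packing pairs every attempt of type 11 or 22 with a single call that outlasts the interval. These attempts cause no loss and do not interfere with the cleared switches.

Under packing, the number of switches carrying types 12 or 21 is the larger of the numbers of calls of these two types. In the limit, an attempt of type 12 therefore succeeds exactly when fewer than $1+W(u)$ have already succeeded, and the number lost is $(Z-1)^+$. Type 21 behaves in the same way. Losses in the interval are dominated by a Poisson number of offers with bounded mean, so their expectations converge. Thus

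$$\limsup\Lambda_x\le2E(Z-1)^++\varepsilon(R).$$

By (12),

$$\liminf\,[h(y)-h(x)]\ge2Pr\{Z\ge1\}-\varepsilon(R).$$

The event $Z\ge1$ occurs if the first point of $G$ precedes both $R$ and the first point of $W$. Letting $R\to\infty$, we obtain

$$\liminf\,[h(y)-h(x)]\ge2\int_0^\infty e^{-u-u^2}\,du=1.09\ldots>1.\qquad∎$$

## IX. REJECTION AT HIGH TRAFFIC

Some restriction on traffic is needed even without concentration.

*Theorem 6: Let $n\ge4$. For all sufficiently large $\lambda$, every optimal policy for $C(n,n,2)$ rejects in equilibrium. In particular, no policy for this network is optimal for all $\lambda$.*

*Proof:* A policy that does not reject in equilibrium can be changed in its transient states so that it rejects nothing, without changing its loss. We compare all policies that reject nothing with a policy $\psi$. This policy packs and accepts every unblocked call, with one exception: it rejects types 11 and 22 when there are $n-1$ parallel pairs and one empty middle switch. Throughout, $n$ is fixed, $\lambda\to\infty$, and the estimates are uniform over these policies.

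Call a state *full* if it has $2n$ calls. In any other state some middle switch has a free link on each side. Since $m=n$, the corresponding outer switches have idle terminals, so some idle call is unblocked. Each of our policies accepts at least one such call.

It follows that, for $\lambda\ge1$, the number of events needed to reach a full state has a geometric tail bound independent of $\lambda$. Each of these events is a hangup with probability $O(1/\lambda)$.

Divide time into cycles. A cycle starts in a full state, runs until only $2n-2$ calls remain, and ends at the next full state. When one call is missing, it is the only idle call and has only its former route. The two calls missing when level $2n-2$ is first reached are therefore a uniformly chosen pair from the starting state. There are $Q=n(2n-1)$ such pairs.

The expected number of attempts in a cycle is $\lambda/(2n-1)+O(1)$. A further hangup after level $2n-2$ is reached has probability $O(1/\lambda)$, and such cycles contribute $o(1)$ to the expected loss.

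Suppose that the starting state has $k$ parallel switches and that nothing is rejected. There are three cases for the missing pair.

1. *The calls used the same middle switch.* Nothing is lost, and the switch is refilled as parallel or crossed with equal probabilities.
2. *They used different middle switches and had types 11 and 22, or 12 and 21.* There are $f(k)=k(k-1)+(n-k)(n-k-1)$ such pairs. Two of the four idle calls are blocked, so the expected loss before a success is 1. The value of $k$ is unchanged.
3. *They shared an outer switch.* Nothing is lost, and $k$ is unchanged.

In the limit, $k$ moves down with probability $k/(2Q)$ and up with probability $(n-k)/(2Q)$ in each cycle. This chain has the unique stationary law $\binom nk2^{-n}$. Every limit of the equilibrium laws of $k$ at the starts of cycles is stationary for the chain, and so equals this law. Dividing the loss per cycle by the attempts per cycle gives

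$$\lambda Pr\{bl\}\to\frac1n\sum_{k=0}^n\binom nk2^{-n}f(k)=\frac{n-1}2. \tag{13}$$

For $n=2$ and $\lambda=100$ this leading term is 0.005, against 0.00475 in Table I of [1].

Under $\psi$, the move from $n-1$ to $n$ disappears. The state $k=n$ is transient for the limiting chain, and the stationary law is the binomial law conditioned on $k<n$. When $k=n-1$, one further pair of calls has expected loss 1, namely the pair on the crossed switch. Since $f(n)=n(n-1)$,

$$\lambda Pr\{bl\}_\psi\to\frac{2^{n-1}n(n-1)-n(n-1)+n}{n(2^n-1)}=\frac{n-1}2-\frac{n-3}{2(2^n-1)}.$$

For $n\ge4$ this is smaller than (13), which proves the first assertion. The recurrent states of a policy do not depend on $\lambda$, so the second follows from Theorem 3. ∎
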